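# A Direct Consistency Proof for Online Regularized Learning in Reproducing Kernel Hilbert Space With Non-Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Chen, Li and Zhang for online regularized learning in a reproducing kernel Hilbert space (RKHS) under persistence of excitation. The proof rests on one inequality for the squared distance from the estimate to a ball around the unknown function. It uses no regularization path, so the hypotheses on the drift of that path can be deleted. Mean square consistency follows for all the original gain sequences, and almost sure consistency follows when the gains are square summable. For the remaining gains, an example shows that the original almost sure assertion is false. We prove its exact replacement: up to a null set, the estimates converge to the unknown function if and only if the noise term of the update tends to zero.

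## I. Introduction

Nonparametric regression seeks to recover a function from noisy values at sampled inputs. If the function lies in an RKHS, it can be estimated recursively by a stochastic gradient step with a decaying Tikhonov penalty. The basic question is which data streams make this recursion consistent.

### I.1 Online learning in RKHS

For independent and identically distributed data, Smale and Yao [2] analyzed a fixed penalty, and Tarrès and Yao [3] treated a decaying penalty by tracking the regularization path. Smale and Zhou [4] and Hu and Zhou [5] allowed the input distributions to vary, provided that they converge. Zhang et al. [6] studied decentralized algorithms with non-stationary data.

Chen, Li and Zhang [1] introduced an RKHS persistence of excitation (PE) condition for dependent, non-stationary data. Their main result [1, Theorem IV.1] asserts mean square and almost sure consistency when this condition holds and a random regularization path varies slowly. Their proof splits the tracking error into two random difference equations and estimates products of random operators. It then compares the path with a second, windowed path, which is handled by operator monotonicity and spectral decomposition. We know of no other proof of this theorem.

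### I.2 Vanishing regularization in convex optimization

For a fixed convex objective, Cominetti, Peypouquet and Sorin [7] proved strong convergence of the regularized subgradient flow by differentiating the squared distance to the minimum norm solution; see also [8, Theorem 2.2]. Our estimate (A.3) is a windowed, conditional version of their inequality.

Stochastic counterparts were obtained by Maulen-Soto, Fadili and Attouch [8] and by Kassing, Weissmann and Döring [9]. The latter prove mean square convergence for the same range of exponents as ours. Their almost sure results need either a summability condition on the regularization bias or a narrower range of exponents. None of these works treats objectives that change randomly with time.

### I.3 Recursive estimation and stochastic approximation

Conditional excitation over windows of fixed length goes back to Guo [10]. Freezing the iterate over a short window is a standard device in stochastic approximation [11], as is the convergence theorem of Robbins and Siegmund [12].

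The squared distance to a convex set is a classical Lyapunov function, used for example by Blackwell [13]. In a related direction, Liu, Xie and Zhang [14] extended [12] to non-summable perturbations. Nguyen et al. [15] studied the trade-off between noise moments and gains for almost sure convergence.

### I.4 Main contributions

We estimate the error itself, one excitation window at a time. The PE condition makes a single scalar bias term tend to zero (Lemma 4.1). Expanding a square then gives a Lyapunov inequality for the distance to a ball of radius $r$ (Lemma 4.2). Mean square consistency is the case $r=0$, and almost sure consistency is the case $r>0$.

Beyond elementary Hilbert space and probability facts, we use only the Robbins–Siegmund theorem, which [1] uses as well. No result of [1] is invoked. The argument needs neither slow variation of the path nor compactness of the excitation bound, and it relaxes the restriction $3\tau_2<\tau_1$ on the exponents to $\tau_2<\tau_1$.

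Sections II and III describe the model and the algorithm, and Section IV states the results. Section V treats independent data, Section VI gives two examples, and Section VII concludes. Appendix A contains the whole proof of the theorem, and Appendix B proves the corollaries.

Throughout, $\mathbb N=\{0,1,\dots\}$ and $t_+=\max\{t,0\}$. We work on a complete probability space with a filtration $\{\mathcal F_k,k\in\mathbb N\}$, take $\mathcal F_{-1}$ trivial, and write
$$\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}].$$
For bounded self-adjoint operators, $A\succeq B$ means $\langle Au,u\rangle\ge\langle Bu,u\rangle$ for all $u$. We call $A$ strictly positive if $\langle Au,u\rangle>0$ for all $u\ne0$. The letter $C$ denotes a deterministic constant that may change from line to line but depends neither on time nor on $r$. Relations between random variables are understood almost surely (a.s.).

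## II. Statistical learning model in RKHS

Let $K$ be a positive definite kernel on $\mathscr X\subseteq\mathbb R^n$. Its RKHS $\mathscr H_K$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $f(x)=\langle f,K_x\rangle$ with $K_x=K(\cdot,x)$. The observations are
$$y_k=f^\star(x_k)+v_k,\qquad k\in\mathbb N. \tag{1}$$

**Assumption 2.1.** The kernel is continuous, $\kappa:=\sup_xK(x,x)<\infty$, and $f^\star\in\mathscr H_K$.

**Assumption 2.2.** The sequences $\{K_{x_k}\}$ and $\{v_k\}$ are adapted to $\{\mathcal F_k\}$. There is a constant $\beta$ such that $\mathbb E_k[v_k^2]\le\beta$ and $\mathbb E_k[v_kK_{x_k}]=0$ for all $k$.

**Remark 2.1.** These assumptions hold in the setting of [1]. Adaptedness of $K_{x_k}$ is implicit there and is used in the proof of [1, Lemma 4.1]. It cannot be omitted. Otherwise, with zero noise and a trivial filtration, a single random input repeated forever could satisfy the PE condition below. ∎

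## III. Online learning algorithm in RKHS

Starting from a deterministic $f_0\in\mathscr H_K$, the algorithm is
$$f_{k+1}=f_k-a_k\big((f_k(x_k)-y_k)K_{x_k}+\lambda_kf_k\big). \tag{2}$$

**Condition 3.1.** The gains and regularization parameters are
$$a_k=\frac{\alpha_1}{(k+1)^{\tau_1}},\qquad \lambda_k=\frac{\alpha_2}{(k+1)^{\tau_2}},$$
with $\alpha_1,\alpha_2>0$, $0<\tau_2<\tau_1$ and $\tau_1+\tau_2<1$.

Define $H_k=K_{x_k}\otimes K_{x_k}$ by $H_ku=u(x_k)K_{x_k}$, so that $0\preceq H_k\preceq\kappa I$. The error $e_k=f_k-f^\star$ is $\mathcal F_{k-1}$-measurable and satisfies
$$e_{k+1}-e_k=-a_k(H_ke_k+\lambda_kf_k)+a_kv_kK_{x_k}. \tag{3}$$

## IV. Convergence analysis

**Definition 4.1.** The data satisfy the *RKHS PE condition* if there are an integer $h\ge1$ and a random bounded self-adjoint operator $R$, a.s. strictly positive, such that
$$S_k:=\sum_{i=k}^{k+h-1}\mathbb E_k[H_i]\succeq R,\qquad k\in\mathbb N.$$

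This is [1, Definition 4.1] without the requirements that $R$ be compact and square integrable. The operator $R$ need not be measurable with respect to any $\mathcal F_k$.

Put $\gamma_k=ha_k\lambda_k$. Condition 3.1 gives
$$\gamma_k\to0,\qquad a_k^2=o(\gamma_k),\qquad (k+1)^{-1}=o(\gamma_k). \tag{4}$$
In particular, $\sum\gamma_k$ diverges along every residue class modulo $h$.

The penalty pulls the estimate towards zero, while the data pull it towards $f^\star$. We measure the excess of the first effect over the second by the $\mathcal F_{k-1}$-measurable quantity
$$D_k=\Big(\|f^\star\|^2-\|f_k\|^2-\frac{2}{h\lambda_k}\langle S_ke_k,e_k\rangle\Big)_+ .$$

**Lemma 4.1.** *Under Assumptions 2.1–2.2, Condition 3.1 and the RKHS PE condition,*
$$D_k\le\|f^\star-Rw\|^2+\frac{h\lambda_k}{2}\langle Rw,w\rangle\qquad\text{for all }w\in\mathscr H_K. \tag{5}$$
*Consequently $D_k\to0$ a.s. and $\mathbb E[D_k]\to0$.*

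For $r\ge0$, let
$$W_k(r)=(\|e_k\|-r)_+^2,\qquad N_k=1+\|e_k\|^2.$$
Thus $W_k(r)$ is the squared distance from $f_k$ to the ball of radius $r$ around $f^\star$.

**Lemma 4.2.** *Under Assumptions 2.1–2.2 and Condition 3.1, each $N_k$ is integrable, and for all $k\in\mathbb N$ and $r\ge0$,*
$$\mathbb E_k[W_{k+h}(r)]\le(1-\gamma_k)W_k(r)+\gamma_k(D_k-r^2)_++Ca_k^2N_k. \tag{6}$$

Both lemmas are proved in Appendix A. For $r>0$, Lemma 4.1 shows that the middle term on the right of (6) is eventually zero. No rate of decay for the bias is therefore needed.

**Theorem 4.1.** *For the algorithm (2), suppose that Assumptions 2.1–2.2, Condition 3.1 and the RKHS PE condition hold. Then:*

*(i) $\mathbb E\|f_k-f^\star\|^2\to0$.*

*(ii) If $\tau_1>1/2$, then $\|f_k-f^\star\|\to0$ a.s.*

*(iii) For every admissible $\tau_1$, the event $\{\|f_k-f^\star\|\to0\}$ coincides, up to a null set, with*
$$\Omega_0=\{\|a_kv_kK_{x_k}\|\to0\}.$$

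*Proof.* The proof is in Appendix A. ∎

**Remark 4.1.** Theorem IV.1 of [1] also assumes $3\tau_2<\tau_1$ and restricts the path
$$f_{\lambda,k}=(T_k+\lambda_kI)^{-1}T_kf^\star,\qquad T_k=\mathbb E_k[H_k].$$
Its mean square assertion requires $\|f_{\lambda,k+1}-f_{\lambda,k}\|=o(a_k\lambda_k)$ in $L^2$. Its almost sure assertion requires the same relation a.s., together with $\sup_k\lambda_k^{-1}\|f_{\lambda,k+1}-f_{\lambda,k}\|\in L^2$.

Part (i) contains the first assertion, and part (ii) contains the second for $\tau_1>1/2$. For $\tau_1\le1/2$, **the second assertion is false as stated**, by Example 6.2. The gap is in the proof of [1, Lemma 4.1], where the appeal to the Robbins–Siegmund theorem needs $\sum a_k^2<\infty$.

Part (iii) gives the almost sure conclusion in every case in which it is true. For instance, it suffices that $\sup_k\mathbb E|v_k|^p<\infty$ for some $p>1/\tau_1$, since then $\sum|a_kv_k|^p<\infty$ a.s. Uniformly bounded noise and Gaussian noise are thus covered for all $\tau_1$. ∎

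The same two lemmas also give a rate.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1,*
$$\mathbb E\|f_k-f^\star\|^2\le C\Big(\frac{a_k}{\lambda_k}+\mathcal A(\lambda_k)\Big),\qquad 
\mathcal A(\lambda)=\mathbb E\inf_{w\in\mathscr H_K}\Big\{\|f^\star-Rw\|^2+\frac{h\lambda}2\langle Rw,w\rangle\Big\}.$$

*Proof.* The proof is in Appendix B. ∎

## V. Special case with independent data

For independent inputs, excitation can be read off from the input distributions, as observed in [1, Proposition 5.1]. Let $\rho_k$ be the law of $x_k$.

**Corollary 5.1.** *Suppose that Assumptions 2.1–2.2 and Condition 3.1 hold, and that each $x_k$ is independent of $\mathcal F_{k-1}$. Suppose also that, for some $h\ge1$,*
$$\frac1h\sum_{i=k}^{k+h-1}\rho_i\ge\mu,\qquad k\in\mathbb N,$$
*where $\mu$ is a finite Borel measure that is positive on every nonempty open subset of $\mathscr X$. Then all conclusions of Theorem 4.1 hold.*

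*Proof.* The proof is in Appendix B. ∎

**Remark 5.1.** In contrast to [1, Corollary V.1], this requires no compactness of $\mathscr X$, no Hölder condition on $K$, and no decay of $\rho_{k+1}-\rho_k$. ∎

## VI. Examples

**Example 6.1 (a path that does not vary slowly).** Let $\mathscr X=\{0,1\}$, $K(x,y)=\mathbf 1_{\{x=y\}}$, $f^\star\equiv1$ and $x_k=k\bmod2$, with any noise satisfying Assumption 2.2. For $h=2$ we have $S_k=I$, so Theorem 4.1 applies. However, $f_{\lambda,k}=K_{x_k}/(1+\lambda_k)$, and hence $\|f_{\lambda,k+1}-f_{\lambda,k}\|\to\sqrt2$. The drift hypotheses of [1] fail.

**Example 6.2 (failure of almost sure consistency).** Let $\mathscr X=[0,1]$, $K(x,y)=e^{-(x-y)^2}$ and $f^\star=0$. Take all $x_k$ and $v_k$ mutually independent, with their natural filtration. Let $x_k$ be uniform, and use the three-point noise familiar from counterexamples to the strong law of large numbers:
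$$\mathbb P\big(v_k=\sqrt{k+1}\big)=\mathbb P\big(v_k=-\sqrt{k+1}\big)=\frac1{2(k+1)},\qquad \mathbb P(v_k=0)=\frac k{k+1}.$$

Both $v_k$ and $v_kK_{x_k}$ are martingale differences, and $\mathbb E_k[v_k^2]=1$. The PE condition holds with $h=1$ and the deterministic, compact, strictly positive operator $R=\int_0^1K_x\otimes K_x\,dx$. The path $f_{\lambda,k}$ is identically zero. So every hypothesis of [1, Theorem IV.1] holds whenever $0<3\tau_2<\tau_1\le1/2$.

By the second Borel–Cantelli lemma, a.s. $|v_k|=\sqrt{k+1}$ infinitely often. At those times $\|a_kv_kK_{x_k}\|\ge\alpha_1$. By (3), this is incompatible with $e_k\to0$. Hence $\mathbb P(\|f_k-f^\star\|\to0)=0$.

## VII. Conclusions

Consistency of the online regularized algorithm follows from one Lyapunov inequality over an excitation window. Under the standing assumptions, persistence of excitation gives mean square consistency however fast the regularization path moves. The only obstruction to almost sure consistency is a noise term that fails to tend to zero, and square summable gains rule this out.

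## Appendix A. Proofs of the lemmas and the theorem

**Proof of Lemma 4.1.** Put $t=h\lambda_k/2$. For any $w$, completing the square gives
$$-2\langle e_k,f^\star-Rw\rangle-\|e_k\|^2\le\|f^\star-Rw\|^2,$$
$$-2\langle e_k,Rw\rangle-t^{-1}\langle Re_k,e_k\rangle\le t\langle Rw,w\rangle.$$
Add these inequalities. Since $\|f^\star\|^2-\|f_k\|^2=-2\langle e_k,f^\star\rangle-\|e_k\|^2$ and $S_k\succeq R$, we obtain (5).

Letting $k\to\infty$ in (5) yields $\limsup_kD_k\le\inf_w\|f^\star-Rw\|^2$. This infimum is zero, because $(\operatorname{ran}R)^\perp=\ker R=\{0\}$. Finally, $0\le D_k\le\|f^\star\|^2$, so $\mathbb E[D_k]\to0$ by bounded convergence. ∎

**Proof of Lemma 4.2.** Let $\Delta=e_{k+h}-e_k$.

*Size of $\Delta$.* By (3),
$$\|e_{i+1}-e_i\|\le Ca_i(1+\|e_i\|)+\|a_iv_iK_{x_i}\|. \tag{A.1}$$
Since $\mathbb E_i\|v_iK_{x_i}\|^2\le\kappa\beta$, we get $\mathbb E_i\|e_{i+1}-e_i\|^2\le Ca_i^2N_i$ and $\mathbb E_i[N_{i+1}]\le CN_i$. In particular, every $N_i$ is integrable. Applying these bounds at most $h$ times gives
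$$\mathbb E_k\|e_i-e_k\|^2\le Ca_k^2N_k,\qquad k\le i\le k+h. \tag{A.2}$$

*Direction of $\Delta$.* For $k\le i<k+h$,
$$\begin{aligned}
&a_i(H_ie_i+\lambda_if_i)-a_k(H_ie_k+\lambda_kf_k)\\
&\qquad=a_i(H_i+\lambda_iI)(e_i-e_k)+(a_i-a_k)H_ie_k+(a_i\lambda_i-a_k\lambda_k)f_k.
\end{aligned}$$
Here $|a_i-a_k|+|a_i\lambda_i-a_k\lambda_k|\le Ca_k/(k+1)\le Ca_k^2$. Sum (3) over the window and apply $\mathbb E_k$. The noise terms vanish, and (A.2) gives
$$\big\|\mathbb E_k[\Delta]+a_k(S_ke_k+h\lambda_kf_k)\big\|\le Ca_k^2N_k^{1/2}.$$
Take the inner product with $2e_k$. The identity $2\langle e_k,f_k\rangle=\|e_k\|^2+\|f_k\|^2-\|f^\star\|^2$ and the definition of $D_k$ yield
$$2\langle e_k,\mathbb E_k[\Delta]\rangle\le-\gamma_k\big(\|e_k\|^2-D_k\big)+Ca_k^2N_k. \tag{A.3}$$

*Distance to the ball.* Let $\theta=1-r/\|e_k\|$ if $\|e_k\|>r$, and $\theta=0$ otherwise. Then $\theta\in[0,1]$ is $\mathcal F_{k-1}$-measurable, and
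$$\|(1-\theta)e_k\|\le r,\qquad \|\theta e_k\|^2=W_k(r)\le\theta(\|e_k\|^2-r^2).$$
Since $e_{k+h}=(1-\theta)e_k+(\theta e_k+\Delta)$, we have $W_{k+h}(r)\le\|\theta e_k+\Delta\|^2$. Expanding this square and using (A.2)–(A.3), we get
$$\mathbb E_k[W_{k+h}(r)]\le W_k(r)-\gamma_k\theta(\|e_k\|^2-r^2)+\gamma_k\theta(D_k-r^2)+Ca_k^2N_k,$$
which implies (6). ∎

For the almost sure statements we use [12, Theorem 1], applied to each residue class modulo $h$.

**Robbins–Siegmund theorem.** *Let $Z_k,\eta_k,\xi_k$ be nonnegative, integrable and $\mathcal F_{k-1}$-measurable. Suppose that $\mathbb E_k[Z_{k+h}]\le Z_k-\eta_k+\xi_k$ for all $k$ beyond a deterministic index. Then, a.s. on $\{\sum\xi_k<\infty\}$, the series $\sum\eta_k$ converges and $Z_k$ has a finite limit along each residue class modulo $h$.*

**Proof of Theorem 4.1(i).** Let $u_k=\mathbb E\|e_k\|^2$, and take expectations in (6) with $r=0$. By (4), for large $k$,
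$$u_{k+h}\le(1-\gamma_k/2)u_k+\gamma_k\big(\mathbb E[D_k]+Ca_k/\lambda_k\big). \tag{A.4}$$
The last bracket tends to zero by Lemma 4.1. Hence, for each $\varepsilon>0$ and all large $k$,
$$u_{k+h}-\varepsilon\le(1-\gamma_k/2)(u_k-\varepsilon).$$
As $\sum\gamma_k$ diverges along each residue class, iteration gives $\limsup_ku_k\le\varepsilon$. ∎

**Proof of Theorem 4.1(ii).** Fix $r>0$. The term $\gamma_k(D_k-r^2)_+$ in (6) is a.s. eventually zero. Also $\sum a_k^2N_k<\infty$ a.s., because $\sum a_k^2<\infty$ and $\sup_k\mathbb E[N_k]<\infty$ by (i).

By the Robbins–Siegmund theorem, a.s. $\sum\gamma_kW_k(r)<\infty$ and $W_k(r)$ converges along each residue class. Every such limit is zero, since $\sum\gamma_k$ diverges along that class. Thus $\limsup_k\|e_k\|\le r$ a.s. Now take $r=1,\frac12,\frac13,\dots$. ∎

**Proof of Theorem 4.1(iii).** If $e_k\to0$, then $a_kv_kK_{x_k}\to0$ by (3).

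For the converse, we use the fact that on $\Omega_0$ the error eventually cannot jump, so the last term of (6) matters only outside a small ball. Put $Q_k(r)=N_k\mathbf 1_{\{\|e_k\|>r\}}$. For real $s$, consider the statement
$$\mathrm P(s):\qquad\text{for every }r>0,\quad\sum_k(k+1)^sa_k^2Q_k(r)<\infty\quad\text{a.s. on }\Omega_0.$$
Part (i) gives $\mathrm P(-1)$. If $s\ge2\tau_1$, then $\mathrm P(s)$ forces $\|e_k\|>r$ to occur only finitely often, which is the desired conclusion. It therefore suffices to show that $\mathrm P(s)$ implies $\mathrm P(s+\tau_1-\tau_2)$.

Assume $\mathrm P(s)$ and fix $r>0$. For $k\ge h$, let
$$Z_k=W_k(2r)\,\mathbf 1_{\{\|e_{k-h}\|>r\}}.$$
On $\Omega_0$, (A.1) shows that every sufficiently late step starting from $\|e_i\|\le2r$ has length at most $r/h$. So for large $k$, $\|e_{k-h}\|\le r$ implies $\|e_k\|\le2r$. Hence $Z_k=W_k(2r)$ eventually on $\Omega_0$.

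Multiply (6), at radius $2r$, by $\mathbf 1_{\{\|e_k\|>r\}}$. Once $\gamma_k\le1$, this gives
$$\mathbb E_k[Z_{k+h}]\le(1-\gamma_k)Z_k+\xi_k,$$
where
$$\xi_k=\big(W_k(2r)-Z_k\big)+(D_k-4r^2)_++Ca_k^2Q_k(r)\ge0.$$
Let $p_k=(k+1)^s$. By (4), $p_{k+h}\le(1+\gamma_k/2)p_k$ for large $k$, and so
$$\mathbb E_k[p_{k+h}Z_{k+h}]\le p_kZ_k-\tfrac12\gamma_kp_kZ_k+2p_k\xi_k.$$

Almost surely on $\Omega_0$, the first two terms of $\xi_k$ are eventually zero, so $\sum p_k\xi_k<\infty$ by $\mathrm P(s)$. The Robbins–Siegmund theorem then gives
$$\sum_kp_k\gamma_kW_k(2r)<\infty\quad\text{a.s. on }\Omega_0.$$
Finally, $Q_k(3r)\le(r^{-2}+9)W_k(2r)$, and $\gamma_k$ is a positive constant multiple of $(k+1)^{\tau_1-\tau_2}a_k^2$. Since $r$ is arbitrary, $\mathrm P(s+\tau_1-\tau_2)$ follows. ∎

## Appendix B. Proofs of the corollaries

**Proof of Corollary 4.1.** The infimum defining $\mathcal A$ is measurable because $\mathscr H_K$ is separable. Let $b_k=a_k/\lambda_k+\mathcal A(\lambda_k)$. By (5) and (A.4), there is a constant $C_0$ such that, for large $k$,
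$$u_{k+h}\le(1-\gamma_k/2)u_k+C_0\gamma_kb_k.$$
The function $\mathcal A(\lambda)/\lambda$ is nonincreasing, so $\mathcal A(\lambda_{k+h})\ge(\lambda_{k+h}/\lambda_k)\mathcal A(\lambda_k)$. Together with (4), this gives $b_{k+h}\ge(1-C/k)b_k\ge(1-\gamma_k/4)b_k$ for large $k$.

Hence, beyond a fixed index, $u_k\le Mb_k$ implies $u_{k+h}\le Mb_{k+h}$ for every $M\ge4C_0$. Choose $M$ large enough to cover the finitely many initial terms. ∎

**Proof of Corollary 5.1.** Let $R=h\int K_x\otimes K_x\,d\mu(x)$. By independence, $S_k=\sum_{i=k}^{k+h-1}\mathbb E[H_i]$. Thus, for all $u\in\mathscr H_K$,
$$\langle S_ku,u\rangle=\sum_{i=k}^{k+h-1}\int u^2\,d\rho_i\ge h\int u^2\,d\mu=\langle Ru,u\rangle.$$
A nonzero $u\in\mathscr H_K$ is continuous, so $\int u^2\,d\mu>0$. The RKHS PE condition holds, and Theorem 4.1 applies. ∎
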